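\documentclass[a4paper]{scrartcl}

\usepackage[hidelinks]{hyperref}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\crefname{equation}{}{}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Optimal Convergence Factor of Linear Parareal with Low-Rank Coarse Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast Parareal can converge with coarse solvers of rank at most $R$, which may depend on the time interval but not on the iteration. The fine solvers are assumed to be linear, contractive and uniformly compact; they may be non-normal and time dependent. We show that the infimum of the convergence factors that hold uniformly in the number of intervals is $\sup_{m>R}\omega_m^{1/(m-R)}$, where $\omega_m$ is the worst-case asymptotic factor per interval by which the fine solvers shrink $m$-dimensional volumes. It is approached by truncated singular value decompositions (SVDs) with recursively chosen weights. For a time-independent fine solver with eigenvalues $\lambda_j$, the optimal factor is $\max_{m>R}|\lambda_1\cdots\lambda_m|^{1/(m-R)}$. Hence the unweighted truncated SVD is in general not optimal, even for self-adjoint problems. For the Dirichlet heat equation in $d$ dimensions with an exact fine solver, it needs asymptotically $1+d/2$ times the rank to reach the optimal factor.
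\end{abstract}

\section{Introduction}

The Parareal algorithm \cite{LMT} solves an evolution problem by running accurate fine solvers on many time intervals at once and coupling them through a sweep of cheap coarse solvers. This sweep is the sequential part of the method, and it determines how many iterations are needed \cite{GV,GH,South}. Gander, Ohlberger and Rave \cite{GOR} recently proposed to take, on each interval, the rank-$R$ truncated singular value decomposition (SVD) of the fine solver as the coarse solver. If $\delta$ bounds the norms of the fine solvers and $\varepsilon$ their $(R+1)$-st singular values, they obtain the convergence factor $\varepsilon/(1-\delta)$ for $\delta<1$, and the factor $\varepsilon$ for self-adjoint time-independent problems.

The truncated SVD is the best approximation of its rank. We ask whether it is also the best \emph{coarse solver} of its rank, and if not, what the best convergence factor is. A small example shows that there is room for improvement. Let the fine solver be $\lambda I$ on $\R^{R+1}$ with $0<\lambda<1$. If the coarse solver always omits the same coordinate, the error decreases by $\lambda$ per iteration. If the intervals omit the $R+1$ coordinates in turn, each error component travels, and is damped, over $R+1$ intervals per iteration. The factor becomes $\lambda^{R+1}$.

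We answer the question for all linear, contractive and uniformly compact fine solvers. Among coarse solvers of rank at most $R$ that stay fixed during the iteration, the infimum of the convergence factors valid uniformly in the number of intervals is
\[
    \rho_R=\sup_{m>R}\omega_m^{1/(m-R)},
\]
where $\omega_m$ is the volume contraction rate defined in \cref{eq:rho} (\cref{thm:main}). The upper bound is constructive. The lower bound extends to a class of coarse corrections with memory that pass $R$ numbers from each interval to the next. For a time-independent fine solver, $\omega_m=|\lambda_1\cdots\lambda_m|$, and $\rho_R<|\lambda_{R+1}|$ unless $|\lambda_R|=1$ or $\lambda_{R+1}=0$. If $0<\rho_R<1$ and the leading eigenvalues are simple (and real, in a real space), one coarse solver used on all intervals attains $\rho_R$. These results optimize the rank, that is, the size of the sequential problem. They do not reduce the number of fine solves in the setup phase.

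Sharp bounds for a \emph{given} coarse solver are available in \cite{GV,South}. Coarse solvers have been optimized over classes of time-stepping schemes in \cite{JLZ,LLZZ} and under sparsity constraints in \cite{DFFKM}. Under a rank constraint, Angel, G\"otschel and Ruprecht \cite{AGR} showed for normal time-independent problems that the norm of the iteration matrix is at least $|\lambda_{R+1}|$. Our results show that this barrier for one iteration is not a barrier for the convergence factor. For two-level methods for stationary problems, Ciaramella and Vanzan \cite{CV} observed that spectral coarse spaces need not minimize the spectral radius, with a proof for coarse dimension one and experiments for larger dimensions. Methods that update the coarse space during the iteration \cite{CHZ,DHS} lie outside the class considered here.

Several of our ideas have precedents in other fields. For a time-independent fine solver $F$ and $0<r<1$, the condition $r\ge\rho_R$ says that the Mahler measure $\prod_j\max(1,|\lambda_j|/r)$ of $F/r$ is at most $r^{-R}$. Thresholds of this form, and related majorization conditions, govern the stabilization of time-invariant plants over uncertain channels \cite{FX,QGC,CWQ}, and \cref{thm:single} is a Parareal counterpart of those results. Sharing a limited resource among modes is familiar from data-rate theorems \cite{MFDN} and fair scheduling \cite{BCPV}. Our weights are akin to adapted metrics for linear cocycles \cite{Bochi}. Their recursion is an operator version of the greedy strategy in the multi-processor cup game, which Kuszmaul \cite{Kusz} analyzed through invariants for the sums of the fullest cups. We are not aware of an earlier determination of the optimal factor for Parareal, or of a control-theoretic result that covers our time-dependent setting.

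In \cref{sec:algorithm} we define the weighted coarse solvers and explain how to compute them. \Cref{sec:analysis} contains the matching upper and lower bounds, sharper results for time-independent problems, and an a posteriori bound for inexact SVDs. In \cref{sec:examples} we evaluate the optimal factor for the heat equation.

\section{Definition of the Algorithm}\label{sec:algorithm}

Let $V$ be a separable Hilbert space over $\K=\R$ or $\mathbb C$. We want to compute
\[
    u_n=F_nu_{n-1}+b_n,\qquad n\ge1,
\]
where $u_0,b_n\in V$ and $F_n:V\to V$ is the linear part of the fine solver on the $n$-th time interval. We write $\sigma_1(T)\ge\sigma_2(T)\ge\ldots$ for the singular values of a compact operator $T$, padded with zeros. Throughout, we assume that the $F_n$ are compact with
\begin{equation}\label{eq:assumption}
    \delta:=\sup_n\|F_n\|\le1,\qquad \lim_{j\to\infty}\sup_n\sigma_j(F_n)=0 .
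\end{equation}
The second condition, uniform compactness, always holds when $\dim V<\infty$. We fix an integer $R\ge1$ and put $\varepsilon:=\sup_n\sigma_{R+1}(F_n)$.

Given bounded linear coarse solvers $G_n:V\to V$ of rank at most $R$ and an initial guess $(u_n^0)_{n\ge1}$, the Parareal iteration is
\begin{equation}\label{eq:parareal}
    u_n^{k+1}=F_nu_{n-1}^k+b_n+G_n(u_{n-1}^{k+1}-u_{n-1}^k),\qquad u_0^k=u_0 .
\end{equation}
The error $e_n^k:=u_n^k-u_n$ vanishes for $k\ge n$, so a convergence factor is only meaningful if it is uniform in $n$. We say that the iteration \emph{converges with factor} $r>0$ if there is a constant $K$ such that
\begin{equation}\label{eq:factor}
    \|e_n^k\|\le Kr^k\sum_{l=1}^n\|e_l^0\|
\end{equation}
for all $n\ge1$, $k\ge0$ and all initial guesses. We also consider the worst-case error reduction in the maximum norm,
\[
    \Gamma_k:=\sup\Bigl\{\sup_n\|e_n^k\| \;:\; \sup_n\|e_n^0\|\le1\Bigr\}.
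\]
Since $e_n^k$ depends only on $e_1^0,\dots,e_n^0$, a bound $\Gamma_k\le Kr^k$ for all $k$ implies \cref{eq:factor}.

Let $\Lambda^mT$ denote the $m$-th exterior power of an operator $T$. We use the standard facts $\Lambda^m(ST)=\Lambda^mS\,\Lambda^mT$, $\|\Lambda^mT\|\le\|T\|^m$ and, for compact $T$, $\|\Lambda^mT\|=\sigma_1(T)\cdots\sigma_m(T)$. With $\Phi_{n,l}:=F_n\cdots F_{l+1}$ and $\Phi_{l,l}:=I$, we define
\begin{equation}\label{eq:rho}
    \omega_m:=\lim_{L\to\infty}\,\sup_{l\ge0}\|\Lambda^m\Phi_{l+L,l}\|^{1/L},
    \qquad
    \rho_R:=\sup_{m>R}\omega_m^{1/(m-R)} .
\end{equation}
The limit exists by submultiplicativity. A variant that involves only the singular values of the individual fine solvers is
\[
    \bar\rho_R:=\sup_n\,\sup_{m>R}\bigl(\sigma_1(F_n)\cdots\sigma_m(F_n)\bigr)^{1/(m-R)} .
\]
Its $m$-th term is at most $\delta^{R/(m-R)}\varepsilon$ and tends to zero as $m\to\infty$, uniformly in $n$. Hence $\rho_R\le\bar\rho_R\le\varepsilon$, and $\bar\rho_R<\varepsilon$ whenever $\delta<1$ and $\varepsilon>0$.

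We now define coarse solvers for a target factor $0<r<1$, together with self-adjoint weights $W_n\ge I$. Let $W_0:=I$. For $n\ge1$, let $\beta_{n,1}\ge\beta_{n,2}\ge\ldots$ be the positive singular values of $F_nW_{n-1}$, and let $\psi_{n,j}$ be corresponding orthonormal left-singular vectors. With $\Pi_n$ the orthogonal projection onto the span of the $\psi_{n,j}$, $j\le R$, we set
\begin{equation}\label{eq:construction}
\begin{gathered}
    G_n:=\Pi_nF_n,\qquad
    s_{n,j}:=\begin{cases}\beta_{n,j}&j\le R,\\ \beta_{n,j}/r&j>R,\end{cases}\\
    W_nv:=v+\sum_{j:\,s_{n,j}>1}(s_{n,j}-1)\,\psi_{n,j}\,(\psi_{n,j},v)_V .
\end{gathered}
\end{equation}
The sum is finite because $F_nW_{n-1}$ is compact.

\begin{remark}
If $r\ge\varepsilon$, then $W_n=I$ for all $n$, and $G_n$ is the linear part of the coarse solver of \cite{GOR}. For smaller $r$, an omitted direction with $\beta_{n,j}>r$ receives a weight larger than one, which raises its priority on the next interval. For $F_n=\lambda I$ on $\R^2$, $R=1$ and $r=\lambda^2$, this produces the alternation described in the introduction.
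\end{remark}

\subsection{Computation of $G_n$}\label{sec:computation}

Taken literally, \cref{eq:construction} would apply the fine solvers one after another. This can be avoided by running the recursion on low-rank approximations. We also allow a scaling parameter $0<q\le1$, which leaves room for the approximation error (see \cref{thm:inexact}).
\begin{enumerate}
    \item On all intervals in parallel, compute an approximate SVD $\hat F_n=U_n\Sigma_nY_n^*$ of $F_n$ of some rank $\hat R>R$, for instance by the randomized method used in \cite{GOR}.
    \item Compute the $\hat R\times\hat R$ matrices $O_n:=Y_n^*U_{n-1}$ for $n\ge2$, again in parallel. Put $O_1:=0$ and $\hat W_0:=I$.
    \item For $n=1,2,\ldots$, compute the decreasing eigenvalues $\beta_{n,j}^2$ and orthonormal eigenvectors $x_{n,j}$ of the $\hat R\times\hat R$ matrix
    \[
        q^{-2}\,\Sigma_n\bigl(I+O_n(\hat W_{n-1}^2-I)O_n^*\bigr)\Sigma_n ,
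    \]
    and set $\hat W_n:=\sum_j\max(1,s_{n,j})\,x_{n,j}x_{n,j}^*$.
    \item Return $G_n:=\Pi_n\hat F_n$, where $\Pi_n$ projects onto the span of $U_nx_{n,1},\dots,U_nx_{n,R}$.
\end{enumerate}
These are the projections of \cref{eq:construction} for the operators $\hat F_n/q$, with $W_n=I+U_n(\hat W_n-I)U_n^*$.

\subsection{Computational costs}

The setup consists of that of \cite{GOR} for rank $\hat R$, an exchange of bases between neighboring intervals, and one small eigenvalue problem per interval. Thus it needs more singular vectors than it keeps. The saving lies in the iteration. Factor $G_n=C_nB_n$ with $B_n:V\to\K^R$ and $C_n:\K^R\to V$, and let $f_n^k:=F_nu_{n-1}^k+b_n-u_n^k$ be the residuals. With $\xi_n^k:=B_n(u_{n-1}^{k+1}-u_{n-1}^k)$, the iteration \cref{eq:parareal} becomes
\begin{equation}\label{eq:sweep}
    \xi_n^k=A_n\xi_{n-1}^k+B_nf_{n-1}^k,\qquad
    u_n^{k+1}=u_n^k+f_n^k+C_n\xi_n^k ,
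\end{equation}
where $A_n=B_nC_{n-1}$ and $f_0^k$, $\xi_0^k$, $C_0$ are zero. Only the recursion for $\xi_n^k\in\K^R$ is sequential. So the rank is the number of scalars that the sweep hands from one interval to the next.

\section{Convergence analysis}\label{sec:analysis}

Both the upper and the lower bound use generating functions in the iteration index, a tool going back to \cite{GH} in the analysis of Parareal. When complex scalars appear, a real space $V$ is replaced by its complexification. We start with a criterion that holds for arbitrary coarse solvers. Let
\[
    P_n(w):=G_n+w(F_n-G_n),\qquad w\in\mathbb C .
\]

\begin{lemma}\label{lem:pencil}
Let $r,\theta>0$, and let $\|\cdot\|_n$, $n\ge0$, be norms with $\kappa^{-1}\|v\|\le\|v\|_n\le\|v\|$. Assume that $\|P_n(w)v\|_n\le\theta\|v\|_{n-1}$ for all $n\ge1$, all $v$ and all $|w|=1/r$. Then
\begin{equation}\label{eq:pencil_bound}
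    \|e_n^k\|\le\kappa r^k\sum_{l=1}^{n-k}\theta^{n-l}\|e_l^0\| .
\end{equation}
In particular, \cref{eq:factor} holds with $K=\kappa$ if $\theta\le1$, and $\Gamma_k\le\kappa(\theta r)^k/(1-\theta)$ if $\theta<1$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. We have $e_n^{k+1}=G_ne_{n-1}^{k+1}+(F_n-G_n)e_{n-1}^k$ and $e_0^k=0$. The polynomials $e_n(w):=\sum_{k\ge1}w^ke_n^k$ therefore satisfy
\[
    e_n(w)=P_n(w)e_{n-1}(w)+w(F_n-G_n)e_{n-1}^0 ,
\]
so that
\[
    e_n(w)=\sum_{l=1}^{n-1}P_n(w)\cdots P_{l+2}(w)\,\frac{P_{l+1}(w)-P_{l+1}(-w)}{2}\,e_l^0 .
\]
The $l$-th term has degree at most $n-l$, and its $\|\cdot\|_n$-norm is at most $\theta^{n-l}\|e_l^0\|$ on $|w|=1/r$. Cauchy's estimate for the coefficient of $w^k$ gives \cref{eq:pencil_bound}.
\end{proof}

For the coarse solvers \cref{eq:construction}, we have $P_n(w)=(\Pi_n+w(I-\Pi_n))F_n$. If $\varphi_{n,j}$ are the right-singular vectors of $F_nW_{n-1}$ and $|w|=1/r$, then
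\[
    W_n^{-1}P_n(w)W_{n-1}v=\sum_j\zeta_j\,\psi_{n,j}\,(\varphi_{n,j},v)_V
    \qquad\text{with}\qquad |\zeta_j|=\frac{s_{n,j}}{\max(1,s_{n,j})} .
\]
Consequently,
\begin{equation}\label{eq:contraction}
    \|W_n^{-1}P_n(w)W_{n-1}\|\le1\qquad\text{for }|w|=1/r .
\end{equation}
So \cref{lem:pencil} applies with $\|v\|_n:=\|W_n^{-1}v\|$ and $\theta=1$, provided that $\kappa:=\sup_n\|W_n\|$ is finite. The main work is to prove this for every $r>\rho_R$. We do so by bounding all exterior powers of $W_n$ simultaneously.

Let $\lg$ denote the logarithm to base $1/r$, with $\lg0=-\infty$. By \cref{eq:assumption}, there is an integer $M>R$ such that
\begin{equation}\label{eq:M}
    \|\Lambda^pF_n\|\le r^p\qquad\text{for all }p>M,\ n\ge1 .
\end{equation}
In bounding $\kappa$ we may assume $\dim V=\infty$, by adding an orthogonal summand on which all $F_n$ vanish. We call an index set $J$ \emph{active} at step $n$ if $s_{n,j}>1$ for all $j\in J$, and we write $s_J$ and $\beta_J$ for the products of the $s_{n,j}$ and of the $\beta_{n,j}$ over $J$. Then
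\begin{equation}\label{eq:a}
    a_n(m):=\lg\|\Lambda^mW_n\|=\max\{\lg s_J : J\text{ active at step }n,\ |J|\le m\},
\end{equation}
where $J=\emptyset$ is allowed, and $a_0(m)=a_n(0)=0$. We call $J$ \emph{pure} if $|J\cap\{1,\dots,R\}|=\min(|J|,R)$, and \emph{mixed} otherwise. For a parameter $c\ge1$, we compare $a_n$ with the concave nondecreasing function
\[
    \chi(m):=c\sum_{j=1}^M\frac{\min(m,j)}{|j-R|+1} .
\]
It satisfies
\begin{equation}\label{eq:chi}
    \chi(1)\le c\,(1+2\ln M),\qquad \chi(m)-\chi(m-1)\ge c/M\quad\text{for }1\le m\le M .
\end{equation}

\begin{lemma}\label{lem:step}
Assume that $a_{n-1}(j)\le\chi(j)$ for all $j\ge0$, and let $J$ be active at step $n$ with $|J|=m\ge1$. Then $\lg s_J\le\chi(m)$ holds in each of the following cases:
\[
    \text{(a) } m>M;\qquad \text{(b) } r\ge\bar\rho_R;\qquad \text{(c) } J\text{ is pure and }m\le R .
\]
Furthermore, if $J$ is mixed and $m\le M$, then
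\begin{equation}\label{eq:mixed_gain}
    \lg s_J\le\chi(m)-c/2+M .
\end{equation}
\end{lemma}
\begin{proof}
Put $y(j):=\lg\|\Lambda^j(F_nW_{n-1})\|$, with $y(0)=0$. By assumption,
\begin{equation}\label{eq:y}
    y(j)\le\chi(j)+\lg\|\Lambda^jF_n\|\le\chi(j) .
\end{equation}
With $i:=|J\cap\{1,\dots,R\}|$, we have $\lg s_J=\lg\beta_J+m-i$.

If $J$ is pure, then $m-i=\max(m-R,0)$. In each of the cases (a)--(c), we have $\|\Lambda^mF_n\|\le r^{m-i}$. The claim follows from $\lg\beta_J\le y(m)$ and \cref{eq:y}.

Let $J$ be mixed, and put $p:=R+m-i$. Then $i<m<p$ and $i<R<p$. Define
\[
    t:=\frac{m-i}{p-i},\qquad \gamma:=(1-t)(m-i)=\frac{(p-m)(m-i)}{p-i}\ge\frac12 ,
\]
so that $m=(1-t)i+tp$. The set $J$ has $p-R$ elements larger than $R$. In particular, $\beta_{n,p}>0$. Since the $\beta_{n,j}$ decrease, the mean of $\lg\beta_{n,j}$ over $R<j\le p$ is at most its mean over $i<j\le p$. Thus
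\[
    \lg\beta_J\le y(i)+\sum_{j=R+1}^p\lg\beta_{n,j}\le(1-t)y(i)+t\,y(p).
\]
With $\Delta:=\chi(m)-(1-t)\chi(i)-t\chi(p)\ge0$, we obtain from \cref{eq:y} that
\begin{equation}\label{eq:mixed}
    \lg s_J\le\chi(m)-\Delta+m-i+t\lg\|\Lambda^pF_n\| .
\end{equation}
If $m>M$, then $p>M$, and \cref{eq:M} gives $m-i+t\lg\|\Lambda^pF_n\|\le t(p-i)-tp\le0$. This proves (a).

Now let $m\le M$. We claim that $\Delta\ge c\gamma$. We have
\[
    \Delta=c\sum_{j=1}^M\frac{g(j)}{|j-R|+1},\qquad
    g(j):=\min(m,j)-(1-t)\min(i,j)-t\min(p,j)\ge0 .
\]
Here $g(j)=\gamma\frac{j-i}{m-i}$ for $i\le j\le m$, and $g(j)=\gamma\frac{p-j}{p-m}$ for $m\le j\le p$. As $i\le R-1$ and $p\ge R+1$, it follows that
\[
    g(j)\ge\gamma\,\frac{|j-R|+1}{|m-R|+1}
    \qquad\text{for }\min(m,R)\le j\le\max(m,R).
\]
These $|m-R|+1$ indices lie in $\{1,\dots,M\}$, and summing over them proves the claim. Now \cref{eq:mixed_gain} follows from \cref{eq:mixed} and $\|\Lambda^pF_n\|\le1$. In case (b), we have $\lg\|\Lambda^pF_n\|\le-(p-R)=-(m-i)$, and \cref{eq:mixed} yields $\lg s_J\le\chi(m)-c\gamma+\gamma\le\chi(m)$.
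\end{proof}

With this lemma we can bound the weights.

\begin{theorem}\label{thm:upper}
Assume \cref{eq:assumption}. Let $0<r<1$, let $G_n$ and $W_n$ be given by \cref{eq:construction}, and let $\kappa:=\sup_n\|W_n\|$.
\begin{enumerate}
    \item[(i)] If $r\ge\bar\rho_R$, then $\kappa\le r^{-1-2\ln M}$ for every $M>R$ that satisfies \cref{eq:M}.
    \item[(ii)] If $r>\rho_R$, then $\kappa<\infty$.
\end{enumerate}
In both cases, Parareal converges with factor $r$ and constant $K=\kappa$.
\end{theorem}
\begin{proof}
The last assertion follows from \cref{eq:contraction} and \cref{lem:pencil}. For (i), take $c=1$. By \cref{eq:a}, case (b) of \cref{lem:step} and induction on $n$, we have $a_n\le\chi$ for all $n$. So $\lg\kappa\le\chi(1)\le1+2\ln M$.

For (ii), define for each $R<m\le M$ the operators
\[
    T_{n,l}:=r^{-(m-R)(n-l)}\Lambda^m\Phi_{n,l} .
\]
Since $\omega_m<r^{m-R}$, their norms decay exponentially in $n-l$, uniformly in $l$. Hence there is an $S\ge1$ with $\sum_{l=0}^n\|T_{n,l}\|^2\le S^2$ for all $n$ and all these $m$. We take $c:=2M(1+\lg S)$, so that
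\begin{equation}\label{eq:c}
    c/M\ge\lg S,\qquad c/2-M\ge\lg S\ge0 .
\end{equation}
We prove $a_n(m)\le\chi(m)$ by induction on $n$ and, for fixed $n$, on $m$. The cases $n=0$ and $m=0$ are trivial.

Let $m\le R$ or $m>M$. An active set with fewer than $m$ elements satisfies $\lg s_J\le a_n(m-1)\le\chi(m)$. An active set with $m$ elements satisfies $\lg s_J\le\chi(m)$ by (a), (c) or \cref{eq:mixed_gain}. So the claim follows from \cref{eq:a}.

Let $R<m\le M$, and put $h:=r^{-\chi(m)}/S$. By \cref{eq:chi,eq:c}, $\lg h\ge\chi(m-1)\ge0$. Fix $1\le l\le n$, and extend the $\psi_{l,j}$ to an orthonormal basis of $V$. This basis diagonalizes both $W_l^2$ and $F_lW_{l-1}^2F_l^*$. Its $m$-fold wedge products therefore diagonalize the two positive semidefinite operators
\[
    \Lambda^mW_l^2\qquad\text{and}\qquad
    T_{l,l-1}(\Lambda^mW_{l-1}^2)T_{l,l-1}^*=r^{-2(m-R)}\Lambda^m(F_lW_{l-1}^2F_l^*) .
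\]
On a wedge product indexed by a pure active set $J$, both have the eigenvalue $s_J^2=r^{-2(m-R)}\beta_J^2$. On any other wedge product, the first operator has an eigenvalue $s_J^2$, where $J$ is active and either has fewer than $m$ elements or is mixed with $m$ elements. In the former case, $\lg s_J\le a_l(m-1)\le\chi(m-1)\le\lg h$ by the induction hypothesis. In the latter case, \cref{lem:step} applies at step $l$, and $\lg s_J\le\lg h$ by \cref{eq:mixed_gain,eq:c}. Thus, in the order of self-adjoint operators,
\[
    \Lambda^mW_l^2\le T_{l,l-1}(\Lambda^mW_{l-1}^2)T_{l,l-1}^*+h^2I,\qquad 1\le l\le n .
\]
Iterating from $\Lambda^mW_0^2=I\le h^2I$ gives
\[
    \|\Lambda^mW_n\|^2\le h^2\sum_{l=0}^n\|T_{n,l}\|^2\le h^2S^2=r^{-2\chi(m)} .
\]
This completes the induction, and $\lg\kappa\le\chi(1)<\infty$.
\end{proof}

Part (i) needs only the local singular values, and its constant depends neither on $\dim V$ nor on the number of intervals. It applies to a problem with $N$ intervals by setting $F_n=0$ for $n>N$.

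Next we show that no factor below $\rho_R$ is possible. We prove this for all iterations of the form \cref{eq:sweep}, without requiring $A_n=B_nC_{n-1}$. This includes coarse solvers with an internal memory, as long as the sweep carries $R$ scalars in total.

\begin{theorem}\label{thm:lower}
Let $\|F_n\|\le1$, and let $A_n:\K^R\to\K^R$, $B_n:V\to\K^R$ and $C_n:\K^R\to V$ be arbitrary bounded linear maps, independent of $k$. If the iteration \cref{eq:sweep} satisfies \cref{eq:factor} with $0<r<1$, then
\begin{equation}\label{eq:volume}
    \|\Lambda^m\Phi_{l+L,l}\|\le\bigl(2K(L+1)^2\bigr)^m\,r^{L(m-R)}
\end{equation}
for all $l,L\ge1$ and $m>R$. In particular, $r\ge\rho_R$.
\end{theorem}
\begin{proof}
From \cref{eq:sweep} and the definition of the residuals, we get
\[
    f_i^{k+1}=F_i(f_{i-1}^k+C_{i-1}\xi_{i-1}^k)-C_i\xi_i^k,\qquad
    \xi_i^k=A_i\xi_{i-1}^k+B_if_{i-1}^k .
\]
So $(f_i^{k+1},\xi_i^k)=\Theta_i(f_{i-1}^k,\xi_{i-1}^k)$ with a bounded operator $\Theta_i$ on $V\oplus\K^R$ that does not depend on $k$.

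Let $n:=l+L$ and $v\in V$. Choose the initial errors $e_i^0:=0$ for $i<l$ and $e_i^0:=-\Phi_{i,l}v$ for $i\ge l$. Since $f_i^0=F_ie_{i-1}^0-e_i^0$, we have $f_l^0=v$, and all other initial residuals vanish. The generating functions $z_i(w):=\sum_{k\ge0}w^k(f_i^k,\xi_i^k)$ then satisfy $z_i=0$ for $i<l$, $z_l=(v,0)$, and
\[
    z_i(w)=D(w)\Theta_iz_{i-1}(w)\quad\text{for }i>l,\qquad D(w)(f,\xi):=(wf,\xi) .
\]
As $e_n^{k+1}-e_n^k=f_n^k+C_n\xi_n^k$, we obtain
\[
    \sum_{k\ge0}w^k(e_n^{k+1}-e_n^k)=Z(w)v,\qquad
    Z(w):=\begin{pmatrix}I&C_n\end{pmatrix}D(w)\Theta_n\cdots D(w)\Theta_{l+1}\begin{pmatrix}I\\0\end{pmatrix}.
\]

The operator polynomial $Z$ has degree at most $L$, and we use three of its properties. First, $e_n^k\to0$ as $k\to\infty$, so the sum telescopes at $w=1$ to give $Z(1)=\Phi_{n,l}$. Second, \cref{eq:factor} and $\|F_i\|\le1$ imply $\|e_n^{k+1}-e_n^k\|\le2Kr^k(L+1)\|v\|$, so that
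\[
    \|Z(w)\|\le2K(L+1)^2\qquad\text{for }|w|=1/r .
\]
Third, $\|\Lambda^mD(w)\|\le|w|^{m-R}$ for $|w|\le1$. Hence the polynomial $\Lambda^mZ(w)$ vanishes at $w=0$ to order at least $L(m-R)$.

We apply the maximum principle to the polynomial $w^{-L(m-R)}\Lambda^mZ(w)$ on the disc $|w|\le1/r$ and evaluate at $w=1$. This gives \cref{eq:volume}. For $l=0$, we use $\|\Lambda^m\Phi_{L,0}\|\le\|\Lambda^m\Phi_{L,1}\|$. Taking $L$-th roots yields $\omega_m\le r^{m-R}$ for all $m>R$.
\end{proof}

\begin{remark}
The initial errors in the proof belong to the zero initial guess for $u_0=0$ and a single source term $b_l=v$. The first Parareal iterate from this guess is the coarse initialization of \cite{GOR}. So that initialization does not avoid the lower bound in the worst case over source terms.
\end{remark}

Together, the two theorems give our main result.

\begin{theorem}\label{thm:main}
Assume \cref{eq:assumption}. The infimum of all $r>0$ for which Parareal converges with factor $r$, for some coarse solvers $G_n$ of rank at most $R$, is
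\[
    \rho_R=\sup_{m>R}\omega_m^{1/(m-R)} .
\]
Moreover, all coarse solvers of rank at most $R$ with $\Gamma_1<\infty$ satisfy
\begin{equation}\label{eq:gamma_lower}
    \Gamma_k\ge\rho_R^k\qquad\text{for every }k\ge1 .
\end{equation}
If $\delta<1$, then for every $\rho_R<r<1$ there are coarse solvers of rank at most $R$ and a constant $K$ with $\Gamma_k\le Kr^k$ for all $k$.
\end{theorem}
\begin{proof}
The choice $G_n=0$ gives the factor $1$. With this, the first claim follows from \cref{thm:upper}(ii) and \cref{thm:lower}.

If $\Gamma_1<\infty$, then $\Gamma_k$ is the norm of the $k$-th power of a bounded operator. Suppose that $\Gamma_k\le r^k$ for one $k\ge1$ and some $0<r<\rho_R$. Submultiplicativity gives $\Gamma_j\le Kr^j$ for all $j$, which contradicts \cref{thm:lower}.

Finally, let $\delta<1$, and choose $\delta<q<1$ with $q^{-(R+1)}\rho_R<r$. The operators $F_n/q$ satisfy \cref{eq:assumption}. Since $m/(m-R)\le R+1$, their value of $\rho_R$ is smaller than $r$. Let $\Pi_n$ and $W_n$ be obtained by applying \cref{eq:construction} to them, and put $G_n:=\Pi_nF_n$. By \cref{thm:upper}(ii) and \cref{eq:contraction}, \cref{lem:pencil} applies with $\theta=q$.
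\end{proof}

We turn to time-independent problems, $F_n=F$. Let $\lambda_1,\lambda_2,\ldots$ be the nonzero eigenvalues of $F$, ordered by decreasing modulus, repeated according to algebraic multiplicity and padded with zeros.

\begin{corollary}\label{cor:autonomous}
Let $F_n=F$ be a compact operator with $\|F\|\le1$. Then
\begin{equation}\label{eq:rho_eig}
    \rho_R=\max_{m>R}|\lambda_1\cdots\lambda_m|^{1/(m-R)} ,
\end{equation}
and $\rho_R<|\lambda_{R+1}|$ unless $|\lambda_R|=1$ or $\lambda_{R+1}=0$. If $0<\rho_R<1$, the number $m_*$ of eigenvalues of modulus at least $\rho_R$ satisfies $m_*>R$ and
\begin{equation}\label{eq:balance}
    |\lambda_1\cdots\lambda_{m_*}|=\rho_R^{m_*-R} .
\end{equation}
\end{corollary}
\begin{proof}
For compact $F$, we have $\sigma_j(F^L)^{1/L}\to|\lambda_j|$ as $L\to\infty$ \cite{Koenig}, so $\omega_m=|\lambda_1\cdots\lambda_m|$. The terms in \cref{eq:rho_eig} tend to zero, so the supremum is attained. The $m$-th term is at most $|\lambda_R|^{1/(m-R)}|\lambda_{R+1}|$, which gives the strict inequality.

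Let $0<\rho_R<1$. The products $\prod_{j\le m}(|\lambda_j|/\rho_R)$ are at most $\rho_R^{-R}$ for all $m$, with equality for some $m>R$. The largest index at which they are maximal is $m_*$. This proves the last claim.
\end{proof}

For self-adjoint $F$, the coarse solver of \cite{GOR} keeps the $R$ leading eigenpairs on every interval and has the factor $|\lambda_{R+1}|$. An initial error along the next eigenvector shows that it has no smaller factor. By \cref{cor:autonomous}, it can be optimal only if $|\lambda_R|=1$ or $\lambda_{R+1}=0$.

One might suspect that the improvement requires coarse solvers that vary with $n$. For simple eigenvalues, it does not.

\begin{theorem}\label{thm:single}
In the setting of \cref{cor:autonomous}, let $0<\rho_R<1$. Assume that $\lambda_1,\dots,\lambda_{m_*}$ are algebraically simple, and that they are real if $\K=\R$. Then there is an operator $G$ of rank $R$ such that Parareal with $G_n=G$ converges with factor $\rho_R$.
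\end{theorem}
\begin{proof}
Write $\rho:=\rho_R$ and $m:=m_*$. Let $\alpha_j:=1$ for $j\le R$ and $\alpha_j:=\rho$ for $R<j\le m$. By $|\lambda_1|\le1$ and \cref{eq:rho_eig,eq:balance},
\[
    |\lambda_1\cdots\lambda_i|\le\alpha_1\cdots\alpha_i\quad\text{for }i\le m,\qquad\text{with equality for }i=m .
\]
Horn's theorem \cite{Horn} states that under these conditions there is an $m\times m$ matrix $H$ with eigenvalues $\lambda_j$ and singular values $\alpha_j$. It can be chosen real if the $\lambda_j$ are real \cite{LM}. Let $\Pi$ be the orthogonal projection onto its first $R$ left-singular vectors. Then $(\Pi+w(I-\Pi))H$ is unitary for $|w|=1/\rho$.

Decompose $V=V_1\oplus V_2$ into the spectral subspaces of $F$ for $\{\lambda_1,\dots,\lambda_m\}$ and for the rest of the spectrum. As these eigenvalues are distinct, there is an isomorphism $X:V_1\to\K^m$ with $XF=HX$ on $V_1$. Define
\[
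    G(v_1+v_2):=X^{-1}\Pi HXv_1,\qquad
    \|v_1+v_2\|_*:=\max\Bigl(\|Xv_1\|_2,\ \sup_{L\ge0}\rho^{-L}\|F^Lv_2\|\Bigr).
\]
This norm is equivalent to $\|\cdot\|$, since the spectral radius of $F$ on $V_2$ is smaller than $\rho$. For $|w|=1/\rho$, the operator $G+w(F-G)$ acts as $X^{-1}(\Pi+w(I-\Pi))HX$ on $V_1$ and as $wF$ on $V_2$, so it does not increase $\|\cdot\|_*$. \Cref{lem:pencil} applies with $\theta=1$ and a multiple of this norm.
\end{proof}

Some assumption on multiplicities is needed. If the eigenspace of an eigenvalue $\lambda$ has dimension larger than $R$, it contains a vector $v\ne0$ with $Gv=0$. For $e_1^0=v$ we get $e_{k+1}^k=(F-G)^kv=\lambda^kv$, so a single $G$ has no factor below $|\lambda|$. Thus, in the example of the introduction, the dependence on $n$ is necessary.

For self-adjoint problems, a schedule of eigenmodes handles all multiplicities. It matches \cref{eq:gamma_lower} up to two iterations and a factor $\sqrt{m_*+1}$.

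\begin{theorem}\label{thm:schedule}
In the setting of \cref{cor:autonomous}, let $F$ be self-adjoint with orthonormal eigenvectors $\psi_j$, and let $0<\rho_R<1$. Then there are sets $J_n\subset\{1,\dots,m_*\}$ with $R$ elements such that $G_nv:=\sum_{j\in J_n}\lambda_j\psi_j(\psi_j,v)_V$ gives
\[
    \rho_R^k\le\Gamma_k\le\sqrt{m_*+1}\;\rho_R^{k-2}\qquad\text{for all }k\ge1 .
\]
\end{theorem}
\begin{proof}
For $j\le m_*$, define $\vartheta_j\in[0,1]$ by $|\lambda_j|=\rho_R^{1-\vartheta_j}$. By \cref{eq:balance}, $\sum_j\vartheta_j=R$. We choose the $J_n$ such that
\begin{equation}\label{eq:fair}
    \bigl|\#\{i\le n: j\in J_i\}-n\vartheta_j\bigr|<1\qquad\text{for all }n\text{ and }j\le m_* .
\end{equation}
This is a proportionately fair schedule in the sense of \cite{BCPV}. We recall why it exists. For $j\le m_*$ and $n\le N$, consider the constraints
\[
    0\le x_{j,n}\le1,\qquad \sum_jx_{j,n}=R,\qquad
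    \lfloor n\vartheta_j\rfloor\le\sum_{i\le n}x_{j,i}\le\lceil n\vartheta_j\rceil .
\]
They are satisfied by $x_{j,n}=\vartheta_j$. The sums run over the sets of two laminar families, so the constraint matrix is totally unimodular \cite[Theorem~41.11]{Schrijver}. Hence there is an integer solution for each $N$. A diagonal argument gives one for all $n$, and we put $J_n:=\{j:x_{j,n}=1\}$.

Let $e_{n,j}^k:=(\psi_j,e_n^k)_V$ for $j\le m_*$. For $k\ge1$, this coefficient equals $\lambda_je_{n-1,j}^k$ if $j\in J_n$, and $\lambda_je_{n-1,j}^{k-1}$ otherwise. Going backwards in time, we find that either $e_{n,j}^k=0$, or $e_{n,j}^k=\lambda_j^{n-l}e_{l,j}^0$, where $j$ is missing from exactly $k$ of the sets $J_{l+1},\dots,J_n$. By \cref{eq:fair}, $k<(1-\vartheta_j)(n-l)+2$, and therefore $|\lambda_j|^{n-l}\le\rho_R^{k-2}$.

On the orthogonal complement of $\psi_1,\dots,\psi_{m_*}$, all $G_n$ vanish and $F$ has norm at most $\rho_R$. There the maximum of the error is reduced by $\rho_R^k$. Summing the squares of these $m_*+1$ contributions gives the upper bound. The lower bound is \cref{eq:gamma_lower}.
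\end{proof}

Finally, we return to general fine solvers and to the approximate SVDs of \cref{sec:computation}. The following a posteriori bound involves only their accuracy and the computed weights.

\begin{theorem}\label{thm:inexact}
Let $0<r,q<1$, and let $\hat F_n$ be compact with $\|F_n-\hat F_n\|\le\eta$ for all $n$. Let $\Pi_n$ and $W_n$ be obtained by applying \cref{eq:construction} to $\hat F_n/q$, and put $G_n:=\Pi_n\hat F_n$. If $\kappa:=\sup_n\|W_n\|$ is finite and $\theta:=q+\kappa\eta/r<1$, then
\[
    \Gamma_k\le\frac{\kappa}{1-\theta}\,(\theta r)^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
We have $P_n(w)=(\Pi_n+w(I-\Pi_n))\hat F_n+w(F_n-\hat F_n)$. By \cref{eq:contraction} for $\hat F_n/q$ and $I\le W_n\le\kappa I$, it follows that $\|W_n^{-1}P_n(w)W_{n-1}\|\le\theta$ for $|w|=1/r$. Now apply \cref{lem:pencil}.
\end{proof}

For example, let $\delta\le q<1$ and $q^{-(R+1)}\bar\rho_R\le r<1$, and let $\hat F_n=Q_nF_n$ with orthogonal projections $Q_n$, as produced by a randomized range finder. Since $\sigma_j(\hat F_n)\le\sigma_j(F_n)$, \cref{thm:upper}(i) bounds $\kappa$ independently of the $Q_n$. So $\theta<1$ holds once $\eta$ is small enough.

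\section{Examples}\label{sec:examples}

We evaluate the optimal factor for the heat equation with homogeneous Dirichlet conditions on a bounded domain $\Omega\subset\R^d$. We take $V=L^2(\Omega)$, intervals of length $\Delta T$, and the exact solution operator as the fine solver. All values below are obtained analytically. If $\mu_1\le\mu_2\le\ldots$ are the Dirichlet eigenvalues of the negative Laplacian, then $\lambda_j=e^{-\mu_j\Delta T}$, and \cref{eq:rho_eig} becomes
\begin{equation}\label{eq:nu}
    \rho_R=e^{-\nu_R\Delta T},\qquad \nu_R:=\min_{m>R}\frac{\mu_1+\dots+\mu_m}{m-R} .
\end{equation}
The truncated SVD has the exponent $\mu_{R+1}$ in place of $\nu_R$.

\subsection{Example 1}

Let $\Omega=(0,1)$, so that $\mu_j=j^2\pi^2$. This is the first test problem of \cite{GOR}. \Cref{tab:heat} compares the two exponents. For $\Delta T=0.1$ and $R=2$, for instance, the factor improves from about $1.4\cdot10^{-4}$ to about $1.0\cdot10^{-6}$.

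\begin{table}[ht]
    \caption{Example 1. Exponents of the convergence factors in units of $\pi^2$, and the smallest rank at which the truncated SVD reaches $\rho_R$.}
    \label{tab:heat}
    \centering
    \begin{tabular}{lcccccc}
        \toprule
        rank $R$ & 1 & 2 & 3 & 4 & 5 & 6\\
        \midrule
        truncated SVD, $\mu_{R+1}/\pi^2$ & 4 & 9 & 16 & 25 & 36 & 49\\
        optimal, $\nu_R/\pi^2$ & 5 & 14 & 27.5 & 45.5 & 68 & 95\\
        SVD rank needed for $\rho_R$ & 2 & 3 & 5 & 6 & 8 & 9\\
        \bottomrule
    \end{tabular}
\end{table}

For $R=1$, we have $m_*=2$ and $\rho_1=\lambda_1\lambda_2=\lambda_1^5$, and both optimal constructions are explicit. In \cref{thm:schedule}, $\vartheta_1=4/5$ and $\vartheta_2=1/5$. So we may use the second Fourier mode on every fifth interval and the first mode on the others. Omitting the first mode $k$ times takes at least $5k-4$ intervals, and omitting the second mode $k$ times takes at least $(5k-4)/4$ intervals. The maximum over time of each Fourier coefficient of the error is therefore reduced by at least $\lambda_1^{5k-4}$, compared with $\lambda_1^{4k}$ for the truncated SVD. This bound is the better one only for $k\ge5$. Some initial loss is to be expected, since by \cite{AGR} the truncated SVD cannot be improved for a single iteration.

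A single optimal coarse solver is given, in the basis of the first two Fourier modes, by
\[
    G=\frac{1}{(1+\lambda_1\lambda_2)(\lambda_1-\lambda_2)}
    \begin{pmatrix}a^2&-ab\\ab&-b^2\end{pmatrix},\qquad
    a=\lambda_1\sqrt{1-\lambda_2^2},\quad b=\lambda_2\sqrt{1-\lambda_1^2},
\]
extended by zero. To see this, note that the matrix $H$ in the proof of \cref{thm:single} is orthogonally similar to $\diag(1,\rho_1)$ times a rotation. Hence the solver constructed there has $\tr G=(\lambda_1+\lambda_2)/(1+\rho_1)$, and $F-G$ is singular on $V_1$. These two conditions force its diagonal to be the one displayed. Rank-one $2\times2$ matrices with the same nonzero diagonal entries differ by a diagonal similarity, which leaves $F$ and the convergence factor unchanged.

\subsection{Example 2}

On a general domain, the asymptotic gain depends only on the dimension. Let $C_\Omega:=4\pi^2(|B_d|\,|\Omega|)^{-2/d}$, where $B_d$ is the unit ball in $\R^d$. The Li--Yau inequality \cite{LY} states that
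\[
    \mu_1+\dots+\mu_m\ge\frac{d}{d+2}\,C_\Omega\,m^{1+2/d}\qquad\text{for all }m\ge1 .
\]
Over real $m>R$, the function $m^{1+2/d}/(m-R)$ is minimal at $m=(1+d/2)R$. Inserting this into \cref{eq:nu} gives, for every $R$,
\[
    \rho_R\le\exp\Bigl(-C_\Omega\,\Delta T\,\bigl((1+\tfrac d2)R\bigr)^{2/d}\Bigr).
\]
Weyl's law $\mu_j\sim C_\Omega j^{2/d}$ and the choice $m=\lceil(1+d/2)R\rceil$ in \cref{eq:nu} show that this exponent is asymptotically exact. Therefore, as $R\to\infty$,
\[
    \frac{\nu_R}{\mu_{R+1}}\to\Bigl(1+\frac d2\Bigr)^{2/d},\qquad
    \frac{\#\{j:\mu_j<\nu_R\}}{R}\to1+\frac d2 .
\]
The numerator on the right is the rank that the truncated SVD needs to reach $\rho_R$. For large ranks in two dimensions, optimal coarse solvers thus gain asymptotically twice as many digits per iteration as the truncated SVD. In three dimensions, they reach the same factor with asymptotically two fifths of the rank.

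\section{Conclusions}

For linear, contractive and uniformly compact fine solvers, the optimal convergence factor of Parareal with coarse solvers of rank $R$ is determined by the contraction of volumes of dimension larger than $R$. It is in general smaller than the first neglected singular value, and a weighted truncated SVD comes arbitrarily close to it. The reason is that the leading modes of a dissipative problem also decay, so that part of the rank spent on them is better used for further modes.

We have shown that the optimum is attained in the cases covered by \cref{thm:single,thm:schedule}, and by \cref{thm:upper}(i) whenever $0<\rho_R=\bar\rho_R<1$. In general, we have identified it only as an infimum. We have also not determined the best factor of a single coarse solver when leading eigenvalues are multiple. Since the gain may appear only after several iterations and the setup needs additional singular vectors, its effect on runtimes remains to be studied numerically.

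\end{document}
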